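# Sharp Inherent Privacy Bounds for Discrete Denoising Diffusion Models without a Path-Gap Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models (DDMs) are used to synthesize sensitive categorical data, so it matters how much their samples reveal about one training record. Wei et al. (2024) bounded this leakage in terms of per-instance differential privacy (pDP). They assumed that generation stays close to the forward process, and the gap enters their bound as an error that need not shrink with the dataset. We remove this assumption and prove a data-dependent $(\epsilon,\delta)$-pDP bound for every noise schedule and release step, together with lower bounds.

Consider $s$ records in a fixed dimension, $m$ generated samples and $T$ steps. For a geometric schedule that ends at noise level $s^{-2}$, we determine the worst-case $\delta$ up to constant factors. Order $s^{1/4}\log s$ steps are necessary and sufficient for $\delta=O(m/s)$. With fewer steps, a perfectly trained DDM can leak polynomially more than publishing $m$ random training records. For the linear schedule in sufficiently large dimension, the worst-case $\delta$ is $m/s+m/T$ up to logarithms.

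## 1 Introduction

Synthetic data are often released in place of medical or financial tables. DDMs (Hoogeboom et al., 2021; Austin et al., 2021) suit this task. They corrupt each entry of a record with categorical noise and learn to undo the corruption step by step. Diffusion models can also reproduce their training data (Carlini et al., 2023), so a curator needs to know what protection the sampling procedure provides.

Wei et al. (2024) gave the first such guarantee for DDMs. Their main theorem has the form

$$
\delta\le \frac{m}{\epsilon(1-e^{-\epsilon})}\Big[\text{data-dependent term}+O\big(\sqrt{\gamma_t}+\tilde\gamma_t\big)\Big].
$$

The first term ranges from order $1/s^2$ to order $1/s$, and $\gamma_t$ is the training error. The quantity $\tilde\gamma_t$ is an assumed bound on the total variation distance between the forward and generated distributions. This *path gap* arises because the sampler updates coordinates independently. It persists under perfect training and for arbitrarily large $s$. The theorem therefore leaves open whether the sampler attains $\delta=O(m/s)$ when the gap exceeds $1/s$.

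We answer this question. Theorem 1 bounds the leakage under their training assumption alone. It also replaces $\sqrt{\gamma_t}$ by $\gamma_t$, and improves the dependence on small $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-1}$. The data enter through a single similarity score. Theorem 2 gives lower bounds, and the two theorems yield the following rates for exact denoisers in a fixed dimension $n$. Section 3.2 states the precise conditions.

| Schedule | Worst-case $\delta$ for one sample | Steps for $\delta=O(1/s)$ |
|---|---|---|
| Geometric, final noise $s^{-2}$ | $\Theta\big(\frac1s+\sum_{r=2}^{n-1}(\frac{\log s}{T})^r s^{-1/r}\big)$ | $\Theta(s^{1/4}\log s)$ |
| Linear, with $T^{n-3}\ge s$ | $\tilde\Theta\big(\frac1s+\frac1T\big)$ | $\tilde\Theta(s)$ |
| Geometric, final noise of order $\frac{\log T}{T}$ | $O(1/s)$ | independent of $s$ |

The excess over $1/s$ comes from steps that update three or more coordinates at once at a low noise level.

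### 1.1 More Related Work

**(a) Privacy of generated samples.** Lin et al. (2021) proved $\delta=O(m/s)$ for GAN samples at fixed $\epsilon$. Cheng et al. (2026) account for the privacy of Gaussian diffusion sampling with a clipped empirical denoiser. We analyze the unmodified discrete sampler. The model, Assumption 1 and the similarity score are those of Wei et al. (2024), who also proved an $\Omega(1/s)$ lower bound for one sample.

**(b) Convergence of discrete samplers.** Discretization error has been bounded by Campbell et al. (2022), Liang et al. (2025) and Dmitriev et al. (2026), among others. With an exact denoiser, the sampler in the last of these papers is the one studied here, and its KL error on an empirical distribution is $\tilde O(1/T)$. A Hellinger triangle inequality turns this into $\delta=O(m/s)+\tilde O(m/T)$, which needs about $s$ steps to reach $m/s$.

**(c) Techniques.** Hannun et al. (2021) proposed Fisher information as a measure of leakage. We differentiate in the weight of a record, as is done for influence functions (Koh and Liang, 2017), and use the classical bound of Hellinger distance by Fisher length. Our description of a reverse step by independent coin flips is related to the routing variables of Zheng et al. (2023).

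## 2 Preliminaries

Records lie in $\mathcal X^n$, where $\mathcal X=\{0,\dots,k-1\}$ and $k\ge2$. Datasets are multisets, and $d_H$ is Hamming distance.

**Per-instance Differential Privacy.**

**Definition 1 (Wang, 2019).** Let $v^*\in\mathcal V_0$ and $\mathcal V_1=\mathcal V_0\setminus\{v^*\}$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-pDP with respect to $(\mathcal V_0,v^*)$ if, for every event $O$ and $\{i,j\}=\{0,1\}$,

$$
\Pr(\mathcal M(\mathcal V_i)\in O)\le e^\epsilon\Pr(\mathcal M(\mathcal V_j)\in O)+\delta .
$$

**Discrete Diffusion Models.** Fix $\alpha_1,\dots,\alpha_{T-1}\in(0,1)$ and $\alpha_T\in[0,1)$. The forward process starts from a uniformly chosen record $X_0$. At step $t$, each coordinate is independently kept with probability $\alpha_t$ and otherwise redrawn uniformly from $\mathcal X$. We write $q$ for the law of this process and $q_t$ for the law of $X_t$.

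Generation starts from the uniform distribution at time $T$ and uses a denoising network $\phi$:

$$
p_\phi(x_{t-1}\mid x_t)=\prod_{i=1}^n\sum_{l\in\mathcal X}q(x^i_{t-1}\mid x_t^i,x_0^i=l)\,p_\phi(x_0^i=l\mid x_t).
$$

The denoiser is *exact* if $p_\phi(x_0^i\mid x_t)=q(x_0^i\mid x_t)$.

**Other Notations.** Let $\bar\alpha_t=\prod_{u\le t}\alpha_u$. The noise level is $\nu_t=1-\bar\alpha_t$, the signal-to-noise ratio is $\sigma_t=\bar\alpha_t/\nu_t$, and $R_t=1+k\sigma_t$. We measure the size of step $t$ by

$$
h_t=\frac{1-\alpha_t}{\nu_t}=1-\frac{\sigma_t}{\sigma_{t-1}},\qquad g_t=\frac{h_t}{1-h_t}=\frac{\sigma_{t-1}}{\sigma_t}-1 .
$$

In particular, $h_1=1$.

## 3 Main Results

### 3.1 Inherent Privacy Guarantees of DDMs

The mechanism $\mathcal M_\tau(\mathcal V;m)$ trains on $\mathcal V$ and releases $m$ independent samples at step $\tau\in\{0,\dots,T-1\}$.

**Assumption 1 (Sufficient training).** For all $t$, $i$ and $x_t$, we have $D_{\rm KL}\big(q(x_0^i\mid x_t)\,\|\,p_\phi(x_0^i\mid x_t)\big)\le\gamma_t$.

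The schedule enters our bound through one function. Choose any $t_0\in\{\tau+1,\dots,T\}$ with $\alpha_{t_0}>0$. For $\tau+2\le t\le t_0$, put

$$
\eta_t=2n^2k\,g_t^2e^{2nkg_t},\qquad \zeta_t=\min\Big\{\tfrac12,\ nk\max_{t\le u\le t_0}g_u\Big\}.
$$

Let $\Xi=e^{3nk\sigma_{t_0}}\prod_{t=\tau+2}^{t_0}(1+\eta_t)^2$ and $\kappa=1+(n-1)\max_{t\ge2}h_t$, with $\kappa=1$ if $T=1$. Define

$$
\Gamma(z)=\Xi\Big[\kappa z+n\min\{z,n\nu_1\}+n\sum_{t=\tau+2}^{t_0}\sum_{r\ge2}\eta_t\zeta_t^{\,r-1}\min\{\nu_t,\ \nu_t^{1-r}z\}\Big].\tag{1}
$$

**Theorem 1 (Inherent pDP guarantee).** Let $|\mathcal V_0|=s+1$ and $\mathcal V_1=\mathcal V_0\setminus\{v^*\}$. Suppose the networks trained on both datasets satisfy Assumption 1. Let

$$
S=\sum_{v\in\mathcal V_1}R_\tau^{-d_H(v,v^*)},
$$

which for $\tau=0$ is the number of copies of $v^*$ in $\mathcal V_1$. For every $\epsilon>0$, the mechanism $\mathcal M_\tau(\cdot\,;m)$ is $(\epsilon,\delta)$-pDP with respect to $(\mathcal V_0,v^*)$, where

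$$
\delta=\frac{m}{1-e^{-\epsilon}}\Bigg(L+2\sqrt{n\sum_{t>\tau}h_t\gamma_t}\Bigg)^2,\qquad L=\frac12\int_S^{S+1}\frac{\sqrt{\Gamma(y/s)}}{y}\,dy .\tag{2}
$$

The same holds with $n(k/\nu_{\tau+1})^nz$ in place of $\Gamma(z)$. Both bounds remain valid if the entire trajectories from $T$ to $\tau$ are released.

**Quantity $L$.** Suppose $\Gamma(z)\le\sum_iC_iz^{\theta_i}$ with $\theta_i\in(0,1]$. Subadditivity of the square root and the inequality $(S+1)^p-S^p\le(S+1)^{p-1}$ for $0<p\le1$ give

$$
L\le\frac1{1+S}\sum_i\frac{\sqrt{C_i}}{\theta_i}\Big(\frac{1+S}{s}\Big)^{\theta_i/2}.\tag{3}
$$

The right side decreases in $S$, so isolated records receive the weakest guarantee. One pass over the data computes $S$.

**Discussion on Theorem 1.** For a fixed schedule, the second form of the theorem gives $L^2=O(1/(s(1+S)))$. This is $O(1/s)$ at $\tau=0$. It is $O(1/s^2)$ at $\tau\ge1$, because $S\ge sR_\tau^{-n}$. Thus both rates of Wei et al. hold with no path-gap term.

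The first form covers schedules that are refined as $s$ grows. The three terms of (1) correspond to the exact reverse process, the final denoising step and simultaneous updates of at least three coordinates.

**Tightness of the Privacy Bound.** Let $\delta^*(\epsilon,m)$ be the least $\delta$ for which $\mathcal M_0(\cdot\,;m)$, with exact denoisers, is $(\epsilon,\delta)$-pDP for all $(\mathcal V_0,v^*)$ with $|\mathcal V_0|=s+1$. Call a schedule *$A$-regular* if, for some $t_0$,

$$
\sigma_{t_0}+\sum_{t=2}^{t_0}g_t^2\le A .
$$

For such a schedule, $\Xi$ is bounded in terms of $n$, $k$ and $A$. Put

$$
G_{r,j}(z)=z+\sum_{t=2}^{t_0}g_t^{\,j}\min\{\nu_t,\ \nu_t^{1-r}z\}.
$$

**Theorem 2 (Lower bound).** There are $c,C>0$, depending only on $n$, $k$ and $A$, such that for every $A$-regular schedule, $s\ge n$, $m\ge1$ and $\epsilon>0$:

(a) if $2\le r\le n-1$, then $\delta^*(\epsilon,m)\ge c\min\{1,mG_{r,r+1}(1/s)\}-Ce^\epsilon m\nu_1$;

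(b) if $2\le r\le n-3$, then $\delta^*(\epsilon,m)\ge c\min\{1,mG_{r,r+2}(1/s)\}$.

Part (b) does not involve $\epsilon$. So, like the bound (2), the true worst-case leakage does not vanish as $\epsilon\to\infty$.

Here is the informal reason for the lower bound. Let the data consist of copies of $100$, $010$ and $001$, and let $v^*=111$. At noise level $\nu$, the sampler is at $000$ with probability about $\nu$. There each coordinate is pulled towards $1$ by a different record. With step size $g$, all three move together with probability about $g^3$. Once $\nu\approx s^{-1/2}$, the single record $v^*$ has constant posterior probability at $111$. About $1/g$ steps have this noise level, so $v^*$ is generated with probability of order at least $g^2s^{-1/2}$.

### 3.2 Impact of DDM Coefficients and Dataset Similarity on the Privacy Bound

In this subsection $n$, $k$, $\epsilon$, $A$ and $\beta$ are fixed, and implicit constants may depend on them. The *geometric schedule with range $\Sigma>1$* has $\sigma_1=\Sigma$, $\sigma_T=1/\Sigma$, and $g_t=g=\Sigma^{2/(T-1)}-1$ for all $t\ge2$.

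**Corollary 1 (Geometric schedule).** Let $n\ge3$ and $\beta>\frac1{n(n-1)}$. Take $\Sigma=s^2$ and $T\ge s^\beta$ with $s$ large, so that $g\asymp\log s/T$. Put

$$
\Psi(z)=z+\sum_{r=2}^{n-1}g^rz^{1/r}.
$$

(a) For every instance and release step, $L^2\lesssim\Psi\big(\frac{1+S}s\big)\big/(1+S)^2$.

(b) For every $m$, we have $\delta^*(\epsilon,m)\asymp\min\{1,m\Psi(1/s)\}$. Hence $\delta^*(\epsilon,1)=O(1/s)$ if and only if $T\gtrsim s^{1/4}\log s$. If $T/(s^{1/4}\log s)\to\infty$, then $L^2\le(1+o(1))/s$.

(c) Part (a) is tight at every scale of similarity. For each integer $1\le N\le s$, there is an instance with $\tau=0$, $s\le|\mathcal V_1|<2s$ and $1+S\asymp N$ whose two single-sample output laws, with exact denoisers, have squared Hellinger distance $\gtrsim\Psi(N/s)/N^2$.

(d) Every $A$-regular schedule with $\nu_1\le s^{-2}$, geometric or not, satisfies $\delta^*(\epsilon,1)\gtrsim T^{-2}s^{-1/2}$. No such schedule improves the exponent $1/4$.

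For $T=s^\beta$, part (b) gives the exact exponent of the leakage:

$$
\delta^*(\epsilon,1)=s^{-\min\{1,\ \min_{2\le r\le n-1}(\beta r+1/r)\}+o(1)} .
$$

The next schedule is used in the experiments of Wei et al.

**Corollary 2 (Linear schedule).** Let $\alpha_t=1-t/T$, $n\ge5$ and $T\ge s^{1/(n-3)}$, with $s$ large. Then

$$
\min\Big\{1,\ \frac ms+\frac mT\Big\}\lesssim\delta^*(\epsilon,m)\lesssim\frac ms+\frac{m\log^3T}{T}.
$$

The excess leakage can be avoided by keeping the smallest noise level above a multiple of the step size.

**Corollary 3 (Noise floor).** Take the geometric schedule with $\Sigma=T/(12nk\log T)$, where $T$ exceeds a threshold depending only on $n$ and $k$. For every $s$, instance and release step,

$$
L^2\le\frac{n+2}{s(1+S)} .
$$

With an exact denoiser, the final output is within $O(\log^2T/T)$ of the empirical distribution in total variation.

## 4 Conclusion

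The privacy of DDM samples can be bounded without assuming that generation follows the forward process. Whether a well-trained DDM is as private as subsampling depends on how its step sizes compare with its smallest noise levels. For the geometric schedule of Corollary 1, our bounds determine the worst-case leakage up to constants.

## 5 Limitations and Future Work

- The matching bounds treat $n$, $k$ and $\epsilon$ as fixed, and Corollary 2 leaves a logarithmic gap. In high dimension, the route through Dmitriev et al. (2026) can give a smaller bound.
- Our constants are large for very short schedules, and our prefactor exceeds that of Wei et al. when $\epsilon>1$. We do not claim a numerically smaller bound on every instance.
- Assumption 1 describes networks that nearly fit the empirical posterior. Networks that generalize far from it require a different analysis.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
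- A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.
- N. Carlini et al. Extracting training data from diffusion models. USENIX Security, 2023.
- W. Cheng, D. Kim, M. Park. Privacy accounting for empirical denoisers. arXiv:2610.27710, 2026.
- D. Dmitriev, Z. Huang, Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.
- A. Hannun, C. Guo, L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. UAI, 2021.
- E. Hoogeboom et al. Argmax flows and multinomial diffusion: Learning categorical distributions. NeurIPS, 2021.
- P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. ICML, 2017.
- Y. Liang, Y. Liang, L. Lai, N. Shroff. Discrete diffusion models: Novel analysis and new sampler guarantees. NeurIPS, 2025.
- Z. Lin, V. Sekar, G. Fanti. On the privacy properties of GAN-generated samples. AISTATS, 2021.
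- Y.-X. Wang. Per-instance differential privacy. Journal of Privacy and Confidentiality, 2019.
- R. Wei, E. Kreačić, H. Wang, H. Yin, E. Chien, V. K. Potluru, P. Li. On the inherent privacy properties of discrete denoising diffusion models. TMLR, 2024. arXiv:2310.15524.
- L. Zheng, J. Yuan, L. Yu, L. Kong. A reparameterized discrete diffusion model for text generation. arXiv:2302.05737, 2023.

# Appendix

## A Proof of Theorem 1

### A.1 Notations

We allow $X_0$ to have any distribution $\mu$, and write $\pi_t(v\mid x)=q(X_0=v\mid X_t=x)$. Measures are row vectors and functions are column vectors, so $q_tf$ is an expectation. Inequalities between vectors or kernels are entrywise. Define

$$
K_t(x^i\mid v^i)=\bar\alpha_t\mathbf 1\{x^i=v^i\}+\frac{\nu_t}{k},\qquad \rho_t(x^i\mid v^i)=\frac{\nu_t}{kK_t(x^i\mid v^i)} .
$$

Thus $\rho_t$ equals $1/R_t$ if $x^i=v^i$, and $1$ otherwise. Since $(1-h_t)\nu_t=\alpha_t\nu_{t-1}$,

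$$
(1-h_t)\nu_t\le\nu_{t-1},\qquad(1-h_t)K_t\le K_{t-1}.\tag{4}
$$

The law of $X^i_{t-1}$ given $X_t^i=x^i$ and $X_0^i=v^i$ is

$$
B_t(y^i\mid x^i,v^i)=(1-h_t)\mathbf 1\{y^i=x^i\}+h_tU_t(y^i\mid x^i,v^i),\tag{5}
$$

where

$$
U_t(y^i\mid x^i,v^i)=\big(1-\rho_t(x^i\mid v^i)\big)\mathbf 1\{y^i=x^i\}+\rho_t(x^i\mid v^i)K_{t-1}(y^i\mid v^i).
$$

For $y^i\ne x^i$, equation (5) is Bayes' rule. The remaining entry follows because both sides sum to one.

The exact reverse kernel and the kernel of the sampler with an exact denoiser are, respectively,

$$
Q_t(x,y)=\sum_v\pi_t(v\mid x)\prod_iB_t(y^i\mid x^i,v^i),\qquad P_t(x,y)=\prod_i\sum_v\pi_t(v\mid x)B_t(y^i\mid x^i,v^i).
$$

By (5), both kernels *activate* each coordinate independently with probability $h_t$ and apply $U_t$ to the active coordinates. Under $Q_t$, these coordinates share one draw $v\sim\pi_t(\cdot\mid x)$. Under $P_t$, they use independent draws. The two kernels have the same one-coordinate marginals, and they agree when at most one coordinate is active.

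Let $p_t$ be the law at time $t$ of the chain with kernels $P_T,P_{T-1},\dots$ and a uniform start. Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. Recall that $H^2\le D_{\rm KL}$, that $H^2$ is subadditive over products, and that $H$ decreases under post-processing.

### A.2 Proof Sketch

We raise the weight of $v^*$ from $0$ to $1$ and bound the Fisher information of the trajectory along the way. Under the exact reverse process, the per-step terms add up to the variance of a martingale. To pass to the sampler, we expand its law according to the steps with several active coordinates. Each term of the expansion has both a density bound and a total mass bound. These give the two entries of the minimum in (1).

### A.3 Main Proof

The lemmas are proved in Appendix D.

**Step 1: Characterizing pDP with Hellinger Distance.** For numbers $p,p'\ge0$,

$$
(\sqrt p-\sqrt{p'})^2-(1-e^{-\epsilon})(p-e^\epsilon p')=\big(e^{-\epsilon/2}\sqrt p-e^{\epsilon/2}\sqrt{p'}\big)^2\ge0 .
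$$

Sum this over an event and use subadditivity. If the two laws of one trajectory are at Hellinger distance $H$, then releasing $m$ trajectories is $(\epsilon,mH^2/(1-e^{-\epsilon}))$-pDP.

**Step 2: Passing to Exact Denoisers.** By (5), convexity and data processing, the KL divergence from the exact update of one coordinate to its learned update is at most $h_t\gamma_t$. By the chain rule, the KL divergence between the trajectories is at most $n\sum_{t>\tau}h_t\gamma_t$, on either dataset.

For $b\in[0,1]$, give the protected record probability $b/(s+b)$ and each record of $\mathcal V_1$ probability $1/(s+b)$. Let $\mathbb P_b$ be the resulting law of $(x_T,\dots,x_\tau)$ with an exact denoiser. Then $b=0$ corresponds to $\mathcal V_1$ and $b=1$ to $\mathcal V_0$. By the triangle inequality, it remains to prove

$$
H(\mathbb P_0,\mathbb P_1)\le L.\tag{6}
$$

**Step 3: Bounding Hellinger Distance by Fisher Information.** The law $\mathbb P_b$ is continuous on $[0,1]$. On $(0,1]$ it is smooth and has constant support. With $I_b=\mathbb E_{\mathbb P_b}(b\,\partial_b\log\mathbb P_b)^2$,

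$$
H(\mathbb P_0,\mathbb P_1)\le\int_0^1\big\|\partial_b\sqrt{\mathbb P_b}\big\|_2\,db=\int_0^1\frac{\sqrt{I_b}}{2b}\,db .
$$

Fix $b\in(0,1]$, and put $\omega=b/(S+b)$ and $z=(S+b)/s$. Then (6) follows from

$$
I_b\le\omega^2\,\Gamma(z).\tag{7}
$$

Let $w_t(x)$ be the posterior probability, given $X_t=x$, that the forward process started from the protected record. Put $\Delta_t(x)=\operatorname{Var}_q(w_{t-1}(X_{t-1})\mid X_t=x)$.

**Lemma 1.** $\displaystyle I_b\le\sum_{t=\tau+1}^T\big(1+(n-1)h_t\big)\,p_t\Delta_t$.

For $\tau\ge1$, the triangle inequality for $d_H$ gives

$$
w_\tau(x)=\frac{b}{b+\sum_{v\in\mathcal V_1}R_\tau^{\,d_H(x,v^*)-d_H(x,v)}}\le\omega .
$$

For $\tau=0$, we have $w_0=\omega\mathbf 1_{\{v^*\}}$. In both cases $q_\tau w_\tau^2\le\omega b/(s+b)\le\omega^2z$.

Under $q$, the sequence $w_T(X_T),\dots,w_\tau(X_\tau)$ is a martingale. Hence $f_u(x)=\operatorname{Var}_q(w_\tau(X_\tau)\mid X_u=x)$ satisfies

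$$
f_u=\sum_{t=\tau+1}^uQ_u\cdots Q_{t+1}\Delta_t,\qquad f_u\le\omega^2,\qquad q_uf_u\le\omega^2z .\tag{8}
$$

In particular, $\sum_{t>\tau}q_t\Delta_t\le\omega^2z$. Since $p_t\le1\le(k/\nu_t)^nq_t$, Lemma 1 gives $I_b\le\omega^2n(k/\nu_{\tau+1})^nz$. This proves the second form of the theorem.

If $\tau=0$, we also have $q_1\Delta_1\le\mathbb E_q(w_0(X_0)-w_0(X_1))^2\le\omega^2n\nu_1$. So, for every $\tau$,

$$
\sum_{t>\tau}\big(1+(n-1)h_t\big)q_t\Delta_t\le\omega^2\big[\kappa z+n\min\{z,n\nu_1\}\big].\tag{9}
$$

**Step 4: Relating the Sampler to the Forward Process.** The first lemma handles the noisy end.

**Lemma 2.** For $1\le t\le T$, we have $e^{-3nk\sigma_t}q_t\le p_t\le e^{3nk\sigma_t}q_t$.

For the other steps, define

$$
D_t(x)=\sum_{i=1}^n\sum_v\pi_t(v\mid x)\rho_t(x^i\mid v^i),\qquad W_t=\frac{D_t}{n\nu_t}.
$$

The $i$-th summand of $D_t(x)$ bounds the probability that coordinate $i$ moves, given that it is active. Also put

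$$
c_t=(1+g_t)^n-ng_t,\qquad a_{t,j}=j\binom njk^{j-1}g_t^{\,j}.
$$

**Lemma 3.** We have $q_tW_t=1$ for $t\ge1$. For $2\le t\le t_0$, we have $Q_tW_{t-1}=W_t$, and there are nonnegative kernels $M_{t,2},\dots,M_{t,n}$ such that

1. $P_t\le c_tQ_t+\sum_{j\ge2}M_{t,j}$;
2. $q_tM_{t,j}\le a_{t,j}\,\nu_t^{2-j}\,q_{t-1}$;
3. $M_{t,j}\mathbf 1\le a_{t,j}\,\nu_{t-1}W_t$ and $M_{t,j}W_{t-1}\le a_{t,j}W_t$.

We need two estimates on these coefficients. First, $0\le c_t-1\le\frac12(ng_t)^2e^{ng_t}\le\eta_t$. Second, $a_{t,j}\le n^2kg_t^2(nkg_t)^{j-2}/(j-1)!$. The series $\sum_{j\ge2}x^{j-2}/(j-1)!$ is at most $e^x$, and is at most $2$ for $x\le1$. Therefore

$$
\sum_{j\ge2}a_{t,j}\lambda^{j-2}\le\eta_t\qquad\text{for }0<\lambda\le\max\Big\{2,\frac1{nkg_t}\Big\}.\tag{10}
$$

**Step 5: Expanding over Simultaneous Updates.** An *itinerary* $\mathbf j$ consists of a set $\mathcal T\subseteq\{\tau+2,\dots,t_0\}$ and integers $2\le j_u\le n$ for $u\in\mathcal T$. Its weight and rank are

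$$
a(\mathbf j)=\prod_{u\in\mathcal T}a_{u,j_u},\qquad r(\mathbf j)=1+\sum_{u\in\mathcal T}(j_u-2).
$$

Suppose $\tau<t\le t_0$ and $t$ is smaller than every element of $\mathcal T$. Let $\xi_t^{\mathbf j}$ be the measure $q_{t_0}Q_{t_0}\cdots Q_{t+1}$ with $Q_u$ replaced by $M_{u,j_u}$ for each $u\in\mathcal T$. For other $t$, set $\xi_t^{\mathbf j}=0$. Lemma 2 and Lemma 3(1) give

$$
p_t\le\Xi_0\sum_{\mathbf j}\xi_t^{\mathbf j}\quad(\tau<t\le t_0),\qquad\text{where }\ \Xi_0=e^{3nk\sigma_{t_0}}\prod_{u=\tau+2}^{t_0}(1+\eta_u).
$$

We insert this into Lemma 1 and split by rank.

*Rank one.* Here every $j_u$ equals $2$, so Lemma 3(2) gives $\xi^{\mathbf j}_t\le a(\mathbf j)q_t$. The weights, including that of the empty itinerary, sum to $\prod_u(1+a_{u,2})\le\prod_u(1+\eta_u)$. These itineraries thus contribute at most $\Xi q_t$ to the bound on $p_t$. For $t>t_0$, Lemma 2 gives $p_t\le\Xi q_t$ directly. By (9), these parts yield the first two terms of (1).

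*Rank $r\ge2$.* Let $u'=\min\mathcal T$, and let $u$ be the least element of $\mathcal T$ with $j_u\ge3$. Iterate parts (2) and (3) of Lemma 3, and recall that $\nu_t$ increases with $t$. This gives

$$
\xi^{\mathbf j}_{u'-1}\le a(\mathbf j)\,\nu_u^{1-r}q_{u'-1},\qquad \xi^{\mathbf j}_{u'-1}\mathbf 1\le a(\mathbf j)\,\nu_{u'-1}\,q_{t_0}W_{t_0}\le a(\mathbf j)\,\nu_u .
$$

All kernels after step $u'$ are exact. So (8) implies

$$
\sum_t\xi_t^{\mathbf j}\Delta_t=\xi^{\mathbf j}_{u'-1}f_{u'-1}\le a(\mathbf j)\,\omega^2\min\{\nu_u,\ \nu_u^{1-r}z\}.
$$

It remains to sum the weights of the itineraries with given $(u,r)$. The value $\lambda=1/\zeta_u$ is allowed in (10) for all $u\le t\le t_0$. Hence

$$
\lambda^{r-1}\sum_{\mathbf j}a(\mathbf j)\le\Big(\sum_ja_{u,j}\lambda^{j-2}\Big)\prod_{t>u}\Big(1+\sum_ja_{t,j}\lambda^{j-2}\Big)\prod_{t<u}(1+a_{t,2})\le\eta_u\prod_t(1+\eta_t).
$$

Since $1+(n-1)h_t\le n$, these itineraries contribute at most

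$$
n\,\Xi\,\omega^2\,\eta_u\zeta_u^{r-1}\min\{\nu_u,\nu_u^{1-r}z\}
$$

to $I_b$. Summing over $u$ and $r$ gives the last term of (1). This proves (7) and the theorem. ∎

## B Lower Bound on pDP

We prove Theorem 2. Denoisers are exact, and the positive constants $c,C$ depend only on $n$, $k$ and $A$.

**Step 1: A Lower Bound on the Kernel.** Fix $2\le t\le t_0$. Let $\vartheta_0=1/c_t$, $\vartheta_1=(1+g_t)^{-n}$, and $\vartheta_d=0$ for $d\ge2$. We claim that

$$
P_t(x,y)\ge\underline P_t(x,y):=\vartheta_{d_H(x,y)}\,Q_t(x,y).
$$

Two or more coordinates are active with probability $(c_t-1)(1-h_t)^n\le(c_t-1)P_t(x,x)$. Thus $Q_t(x,x)\le c_tP_t(x,x)$. If $y$ differs from $x$ only at $i$, then $P_t(x,y)$ is at least $(1-h_t)^{n-1}$ times the marginal probability of $y^i$. That marginal is at least $Q_t(x,y)$. This proves the claim.

The sequence $\vartheta_d$ is nonincreasing. Its mean under the $\mathrm{Bin}(n,h_t)$ distribution is

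$$
\chi_t=(1+g_t)^{-n}\Big(\frac1{c_t}+\frac{ng_t}{(1+g_t)^n}\Big).
$$

As a function of $g_t$, this is smooth and positive, with value $1$ and derivative $0$ at zero. Since $g_t\le\sqrt A$, we have $e^{-Cg_t^2}\le\chi_t\le1$, and so $\prod_t\chi_t\ge c$.

Let $w_t(x)=\pi_t(v^*\mid x)$. Bayes' rule gives

$$
q_t(x)Q_t(x,y)=q_{t-1}(y)\,q(X_t=x\mid X_{t-1}=y),
$$

$$
Q_t(x,y)w_{t-1}(y)=w_t(x)\prod_iB_t(y^i\mid x^i,v^{*i}).
$$

Both kernels on the right change coordinates independently, each with probability at most $h_t$. Stochastic domination therefore gives

$$
q_t\underline P_t\ge\chi_tq_{t-1},\qquad\underline P_tw_{t-1}\ge\chi_tw_t .\tag{11}
$$

With Lemma 2, the first inequality yields $p_t\ge cq_t$ for $1\le t\le t_0$. Lemmas 2 and 3, together with (10), also yield

$$
p_1D_1=n\nu_1\,p_1W_1\le n\nu_1e^{3nk\sigma_{t_0}}\prod_{t=2}^{t_0}\Big(c_t+\sum_ja_{t,j}\Big)\le C\nu_1 .\tag{12}
$$

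**Step 2: The Datasets.** Let $e_i$ be the $i$-th unit vector and $y^\circ=e_1+\dots+e_j$.

- For part (a), take $j=r+1$ and $v^*=y^\circ$.
- For part (b), take $j=r+2$ and $v^*=y^\circ+e_{j+1}$.

Let $\mathcal W_0$ consist of $s$ records divided as evenly as possible among $e_1,\dots,e_j$. Let $\mathcal W_N$ be $\mathcal W_0$ together with $N$ copies of $v^*$.

Train on $\mathcal W_N$ with $1\le N\le s$, and put $z=N/s$. At least half the records are adjacent to the zero vector, so $p_t(0)\ge cq_t(0)\ge c\nu_t$. No record is closer to $0$ than $e_i$, so $\pi_t(e_i\mid0)\ge\lfloor s/j\rfloor/(2s)\ge1/(4j)$ for $i\le j$. By (5),

$$
P_t(0,y^\circ)\ge\Big(\frac{h_t}{4jk}\Big)^j(1-h_t)^{n-j}\ge c\,g_t^{\,j}.
$$

In both constructions, $d_H(y^\circ,e_i)-d_H(y^\circ,v^*)=r$ for $i\le j$. Since $R_{t-1}\ge1/\nu_t$,

$$
w_{t-1}(y^\circ)=\frac{1}{1+R_{t-1}^{-r}/z}\ge\tfrac12\min\{1,\nu_t^{-r}z\}.
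$$

The kernel $\underline P_t$ gives no mass to the transition $0\to y^\circ$. Its contribution can thus be added to (11):

$$
p_{t-1}w_{t-1}\ge\chi_t\,p_tw_t+c\,g_t^{\,j}\min\{\nu_t,\nu_t^{1-r}z\}.
$$

Also $p_{t_0}w_{t_0}\ge c\,q_{t_0}w_{t_0}\ge cz/2$. Iterating gives

$$
p_1w_1\ge c\,G_{r,j}(z).\tag{13}
$$

**Step 3: The Distinguishing Events.** For part (b), consider the event that coordinate $j+1$ of the output equals $1$. It has probability $p_1w_1$ under $\mathcal W_1$ and probability $0$ under $\mathcal W_0$. Apply Definition 1 to the event that this occurs in at least one of the $m$ samples. Part (b) follows from (13) and $1-(1-p)^m\ge\frac12\min\{1,mp\}$.

For part (a), let $p^{(N)}$ be the output law under $\mathcal W_N$. Under $\mathcal W_N$ with $N\ge1$,

$$
P_1(x,v^*)\ge w_1(x)-D_1(x).
$$

For $x=v^*$, this holds because $P_1(x,x)\ge1-D_1(x)$. For $x\ne v^*$, it holds because $D_1(x)\ge w_1(x)$.

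Under $\mathcal W_0$, we have $P_1(x,v^*)\le D_1(x)$. Indeed, for $x\ne v^*$ some coordinate must move, while $D_1(v^*)\ge1$ because $v^*\notin\mathcal W_0$. By (12) and (13),

$$
p^{(N)}(v^*)\ge c\,G_{r,r+1}(N/s)-C\nu_1,\qquad p^{(0)}(v^*)\le C\nu_1 .\tag{14}
$$

Take $N=1$ and apply Definition 1 to the event that some sample equals $v^*$. This proves part (a). ∎

## C Details on the Schedules

### C.1 Proof of Corollary 1

**Upper bounds.** Take $t_0=T$. Since $Tg^2\to0$, we have $\Xi\to1$, $\kappa\to1$, $\zeta_t=nkg$ and $\eta_t\lesssim g^2$.

If $\nu_t\le\frac12$, then $\nu_t/\nu_{t-1}=1+g\bar\alpha_t\ge1+g/2$. Moreover, with $\theta=z^{1/r}$,

$$
\min\{\nu_t,\nu_t^{1-r}z\}\le\theta\min\{\nu_t/\theta,\ \theta/\nu_t\}.
$$

Summing two geometric series bounds the total over these $t$ by $O(z^{1/r}/g)$, uniformly in $r$. The other $t$ contribute at most $T2^{r-1}z$. Finally, $\min\{z,n\nu_1\}\le\sqrt{nz}/s$. Therefore

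$$
\Gamma(z)\le(1+o(1))z+\frac{C\sqrt z}{s}+C\sum_{r\ge2}(nkg)^rz^{1/r}.
$$

Now put $z=(1+S)/s\in[1/s,2]$. By (3),

$$
(1+S)L\le(1+o(1))\sqrt z+Cs^{-1/2}z^{1/4}+C\sum_{r\ge2}r\,(nkg)^{r/2}z^{1/(2r)}.
$$

For $r\ge n-1$, the ratio of term $r+1$ to term $r$ is at most $\frac32\big(nkg\,s^{1/(n(n-1))}\big)^{1/2}=o(1)$. The series is thus dominated by its terms with $r\le n-1$. Also $s^{-1/2}z^{1/4}\lesssim\sqrt z$. This proves (a).

The bound on $L$ is largest at $S=0$, which gives the upper bound in (b). Since $r/4+1/r\ge1$, with equality at $r=2$, we have $\Psi(1/s)=O(1/s)$ exactly when $g=O(s^{-1/4})$. If $g=o(s^{-1/4})$, the last display gives $L\le(1+o(1))s^{-1/2}$.

**Lower bounds.** Consider any $A$-regular schedule with $\nu_1\le s^{-2}$. Let $2\le r\le n-1$ and $z\in[1/s,1]$ satisfy $\sigma_{t_0}\le z^{-1/r}/2$. For large $s$ this holds at $z=1/s$. For the geometric schedule it holds at every such $z$.

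Let $t_1$ and $t_2$ be the least indices with $\sigma_t\le z^{-1/r}$ and $\sigma_t\le z^{-1/r}/2$, respectively. Then $2\le t_1\le t_2\le t_0$. Since $g_t\le\sqrt A$, we have $\nu_t\asymp z^{1/r}$ on $[t_1,t_2]$. Also $\prod_{t=t_1}^{t_2}(1+g_t)\ge2$, so $\sum_{t=t_1}^{t_2}g_t\ge\log2$. Thus

$$
G_{r,r+1}(z)\gtrsim z+z^{1/r}\sum_{t=t_1}^{t_2}g_t^{r+1}.\tag{15}
$$

The last sum is at least $g^r\log2$ for the geometric schedule. In general it is $\gtrsim T^{-r}$, by Hölder's inequality.

For $m\le s$, the term $Ce^\epsilon m\nu_1$ in Theorem 2(a) is negligible compared with $m/s$. For $m>s$, use that $\delta^*$ is nondecreasing in $m$. This completes (b) and proves (d).

**Tightness in $S$.** Choose $r\in\{2,\dots,n-1\}$ to maximize $g^r(N/s)^{1/r}$. By (14) and (15),

$$
H(p^{(0)},p^{(N)})\ge\sqrt{p^{(N)}(v^*)}-\sqrt{p^{(0)}(v^*)}\gtrsim\sqrt{\Psi(N/s)} .
$$

The pair $(\mathcal W_i,\mathcal W_{i-1})$ has $S=i-1$, and its smaller dataset has at least $s$ records. Since $\Gamma$ is increasing, (6) and part (a) give $H(p^{(i-1)},p^{(i)})\lesssim\sqrt{\Psi(i/s)}/i$.

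We have $\Psi(\lambda z)\le\lambda^{1/n}\Psi(z)$ for $\lambda\le1$. So the distances with $i\le\lambda N$ sum to $O\big(\lambda^{1/(2n)}\sqrt{\Psi(N/s)}\big)$. Fix a small enough constant $\lambda$. By the triangle inequality, some $i\in(\lambda N,N]$ satisfies $H(p^{(i-1)},p^{(i)})\gtrsim\sqrt{\Psi(N/s)}/N$. This proves (c). ∎

### C.2 Proof of Corollary 2

Take $t_0=\lceil\sqrt T\rceil$. We have

$$
1-e^{-t(t+1)/(2T)}\le\nu_t\le \frac{t(t+1)}{2T}.
$$

Hence $\nu_t\asymp t^2/T$ for $t\le t_0$, and $\sigma_{t_0}=O(1)$. Also $g_t=(1-\alpha_t)/(\alpha_t\nu_{t-1})\asymp1/t$ for $2\le t\le t_0$. The schedule is therefore $A$-regular for an absolute constant $A$.

For the lower bound, apply Theorem 2(b) with $r=n-3$. The term $t=2$ is $\gtrsim\min\{1/T,T^{r-1}/s\}=1/T$.

For the upper bound, let $\theta=1/(2\log T)$. Since $\nu_t\ge1/T$,

$$
\min\{\nu_t,\nu_t^{1-r}z\}\le\nu_t(T^rz)^\theta=\nu_t\,e^{r/2}z^\theta .
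$$

Moreover $\eta_t\zeta_t^{r-1}\lesssim2^{-r}t^{-3}$, and $\sqrt e<2$. Summing over $r$ and $t$ gives $\Gamma(z)\lesssim z+z^\theta\log T/T$. By (3), $L^2\lesssim1/s+\log^3T/T$. ∎

### C.3 Proof of Corollary 3

Take $t_0=T$. For large $T$, we have $g\le3\log T/T$ and $\nu_1\ge1/(2\Sigma)\ge2nkg$. So $\sum_{r\ge2}(\zeta_t/\nu_t)^{r-1}\le1$. As $T\to\infty$, we have $\Xi\to1$, $\kappa\to1$ and $\sum_t\eta_t\to0$. Thus, for large $T$,

$$
\Gamma(z)\le\Xi\Big(\kappa+n+n\sum_t\eta_t\Big)z\le(n+2)z,
$$

and (3) gives the bound on $L$.

For accuracy, couple the sampler with the exact reverse chain. Their initial states differ with probability at most $n\bar\alpha_T$. A step $t\ge2$ separates them with probability at most $\binom n2h_t^2$. At the last step, each stays at $x$ with probability at least $1-D_1(x)$, and $q_1D_1=n\nu_1$. The total variation distance is therefore at most $n\bar\alpha_T+n^2Tg^2+n\nu_1=O(\log^2T/T)$. ∎

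## D Main Lemmas and Corresponding Proofs

### D.1 Proof of Lemma 1

The $i$-th factor of $P_t(x,y)$ is $q(X_{t-1}^i=y^i,X_t=x)/q(X_t=x)$. After multiplication by $s+b$, its numerator and denominator are affine in $b$. In each, the part linear in $b$ is the contribution of the protected record. Applying $b\,\partial_b\log$ to the factor therefore gives a difference of posterior probabilities of that record. By the Markov property, this difference is

$$
\varphi_i(y^i)=\mathbb E[F\mid Y^i=y^i],\qquad\text{where } Y\sim Q_t(x,\cdot),\quad F=w_{t-1}(Y)-w_t(x).
$$

Each $\varphi_i(Y^i)$ has mean zero, and $\mathbb EF^2=\Delta_t(x)$. Under the sampler, the coordinates of one step are conditionally independent and have the same marginals as $Y$. All cross terms in $I_b$ vanish, and

$$
I_b=\sum_{t>\tau}p_tV_t,\qquad V_t(x)=\sum_i\mathbb E\,\varphi_i(Y^i)^2 .
$$

Under $Q_t$, write $Y^i=\tilde Y^i$ if $i$ is active and $Y^i=x^i$ otherwise, where $\tilde Y$ is independent of the activations. Conditioning on $\tilde Y$ gives, for $i\ne l$,

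$$
\operatorname{Cov}\big(\varphi_i(Y^i),\varphi_l(Y^l)\big)=h_t^2\operatorname{Cov}\big(\varphi_i(\tilde Y^i),\varphi_l(\tilde Y^l)\big).
$$

Conditioning on the activation of $i$ gives $\operatorname{Var}\varphi_i(Y^i)\ge h_t\operatorname{Var}\varphi_i(\tilde Y^i)$. Each covariance is thus at most $\frac{h_t}2\big(\operatorname{Var}\varphi_i(Y^i)+\operatorname{Var}\varphi_l(Y^l)\big)$. It follows that

$$
\mathbb E\Big(\sum_i\varphi_i(Y^i)\Big)^2\le\big(1+(n-1)h_t\big)V_t(x).
$$

Finally, $V_t(x)=\mathbb E\big[F\sum_i\varphi_i(Y^i)\big]$. Cauchy–Schwarz now yields $V_t\le(1+(n-1)h_t)\Delta_t$. ∎

### D.2 Proof of Lemma 2

For $t\ge2$,

$$
\frac{\nu_{t-1}}{kR_t}\le U_t(y^i\mid x^i,v^i)\le k\sigma_t\mathbf 1\{y^i=x^i\}+\bar\alpha_{t-1}+\frac1k .
$$

Use $h_t\sigma_{t-1}=\sigma_{t-1}-\sigma_t$ and $1/\nu_{t-1}=1+\sigma_{t-1}$. By (5),

$$
\sum_{x^i}\max_{v^i}B_t(y^i\mid x^i,v^i)\le1+2kh_t\sigma_{t-1}\le e^{2k(\sigma_{t-1}-\sigma_t)},
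$$

$$
\sum_{x^i}\min_{v^i}B_t(y^i\mid x^i,v^i)\ge1-h_t+h_t\frac{\nu_{t-1}}{R_t}\ge\Big(\frac{\nu_{t-1}}{R_t}\Big)^{h_t}\ge e^{-2k(\sigma_{t-1}-\sigma_t)}.
$$

So every column sum of $P_t$ lies between $e^{-2nk(\sigma_{t-1}-\sigma_t)}$ and $e^{2nk(\sigma_{t-1}-\sigma_t)}$. Induction from the uniform law gives $|\log(k^np_t)|\le2nk\sigma_t$.

Since $\nu_t\le kK_t\le1+k\sigma_t$, we also have $|\log(k^nq_t)|\le nk\sigma_t$. The two estimates prove the lemma. ∎

### D.3 Proof of Lemma 3

Let $\tilde q_t$ be the law of $X_t$ after a uniformly chosen coordinate is redrawn uniformly. The definition of $\rho_t$ gives $W_t(x)=\tilde q_t(x)/q_t(x)$, so $q_tW_t=1$. The forward kernel maps $\tilde q_{t-1}$ to $\tilde q_t$ and $q_{t-1}$ to $q_t$. Bayes' rule then gives $Q_tW_{t-1}=W_t$.

For $y\ne x$, let $M_{t,j}(x,y)$ be the probability under $P_t(x,\cdot)$ that exactly $j$ coordinates are active and the result is $y$. Set $M_{t,j}(x,x)=0$.

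**Part 1.** Outcomes with at most one active coordinate contribute at most $Q_t$. Outcomes with two or more active coordinates and no movement contribute only on the diagonal. Their probability is at most

$$
(1-h_t)^n\sum_{j\ge2}\binom njg_t^{\,j}=(c_t-1)(1-h_t)^n\le(c_t-1)Q_t(x,x).
$$

The remaining outcomes give $\sum_jM_{t,j}$.

**Part 2.** Fix $y$, an active set $J$ of size $j$, and $i\in J$. Consider the states $x$ that agree with $y$ outside $J$ and have $x^i\ne y^i$. Bound the update probabilities of the coordinates in $J\setminus\{i\}$ by $1$. The contribution of these states to $(q_tM_{t,j})(y)$ is at most

$$
h_t^j(1-h_t)^{n-j}\sum_x\sum_vq_t(x)\pi_t(v\mid x)\,\rho_t(x^i\mid v^i)K_{t-1}(y^i\mid v^i).
$$

Substitute $q_t(x)\pi_t(v\mid x)=\mu(v)\prod_lK_t(x^l\mid v^l)$, use $K_t\rho_t=\nu_t/k$, and sum over the coordinates of $x$ in $J$. The result is at most

$$
h_t^j\,\nu_t\sum_v\mu(v)K_{t-1}(y^i\mid v^i)\prod_{l\notin J}(1-h_t)K_t(y^l\mid v^l).
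$$

Apply (4) to each $l\notin J$. For each $l\in J\setminus\{i\}$, insert the factor $(k/\nu_{t-1})K_{t-1}(y^l\mid v^l)\ge1$. Since $h_t/\nu_{t-1}\le g_t/\nu_t$ by (4), we obtain the bound

$$
h_t^j\,\nu_t\Big(\frac{k}{\nu_{t-1}}\Big)^{j-1}q_{t-1}(y)\le k^{j-1}g_t^{\,j}\nu_t^{2-j}q_{t-1}(y).
$$

Every transition counted by $M_{t,j}$ moves some active coordinate. Summing over the $j\binom nj$ pairs $(J,i)$ proves part 2.

**Part 3.** A union bound over the coordinate that moves, followed by (4), gives

$$
M_{t,j}\mathbf 1\le\binom{n-1}{j-1}h_t^jD_t=j\binom njh_t^j\nu_tW_t\le a_{t,j}\,\nu_{t-1}W_t .
$$

Since $D_{t-1}\le n$, we have $W_{t-1}\le1/\nu_{t-1}$, and the second inequality follows. ∎
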